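\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\pp}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the entropy power inequality for integer-valued random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haghighatshoar, Abbe and Telatar showed that $H(X+X')-H(X)\geq g(H(X))$ for all i.i.d.\ integer-valued $X,X'$ of finite entropy, where $g$ is a universal increasing function which vanishes only at $0$ and tends to $\frac18\log_2(e)\approx0.180$. This paper gives a short proof that uses Fano's argument twice: from the sum, one guesses first a summand, and then the side of the median on which it lies. The resulting function is nowhere smaller than the original one and tends to approximately $0.189$. The same function serves for independent summands with different distributions, and for entropies conditioned on independent discrete side information, provided the entropies are finite. In particular, a conditional inequality that previously rested on a convexity conjecture is proved without it.
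\end{abstract}

\section{Introduction}
For i.i.d.\ real random variables $X,X'$ with finite differential entropy $h(X)$, the entropy power inequality (EPI) of Shannon \cite{shannon} and Stam \cite{stam} gives
\begin{align*}
h(X+X')-h(X)\geq \tfrac12 .
\end{align*}
No positive constant can play this role for discrete entropy, since constant summands gain nothing. A discrete EPI must therefore restrict the distributions or let the gain depend on the entropy.

Early results treat particular alphabets or families, such as bits added modulo two \cite{wyner_ziv} and symmetric binomials \cite{vignat}. For general i.i.d.\ integer-valued summands, Tao \cite{tao} used inverse sumset theory to show that the gain is at least $\frac12-o(1)$ as $H(X)\to\infty$. Haghighatshoar, Abbe and Telatar \cite{hat} then obtained a bound valid at every entropy,
\begin{align}\label{main}
H(X+X')-H(X)\geq g(H(X)),
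\end{align}
with $g$ increasing, positive away from $0$, and tending to $\frac18\log_2(e)$. They bound the gain in one way when the distribution has a heavy atom. Otherwise they cut the distribution in two and prove two $\ell_1$ estimates for the convolved pieces. They then study the derivative of the entropy along a segment of mixtures, and apply Pinsker's inequality.

Later work is sharper in particular ranges. At large entropy, Gavalakis, Goh and Kontoyiannis \cite{ggk} treated non-identical summands, and Wang \cite{wang} obtained the optimal constant $\frac12$ for them, using discrete rearrangement and the continuous EPI. At small entropy, an inverse theorem of Green, Manners and Tao \cite{gmt} yields a gain linear in $H(X)$; see \cite{gksw} for related results on compact groups. Liu and Chen \cite{liuchen} use majorization to get a bound for finitely supported summands, which is positive unless $H(X)$ is the logarithm of an integer.

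In this paper, we give a short proof of \eqref{main}. The gain is the information that the sum carries about $X$, so it is enough to make good guesses about $X$ from the sum. Let $m$ be a median of $X$ and let $x=\pp(X=m)$. Subtracting $m$ from the sum recovers $X$ with probability $x$. Comparing the sum with $2m$ recovers the side of $m$ on which $X$ lies, ties being broken at random, with error probability at most $(1+x^2)/4$. The first guess is useful when $x$ is large and the second when $x$ is small. Fano's argument turns each into an entropy bound.

The distinction between heavy and light atoms, the idea of cutting near a median, and the inequality given by the first guess are due to \cite{hat}. The new step is the second guess, whose error probability is found exactly by symmetry. It replaces Lemmas 2--5 of \cite{hat}. It also survives averaging, so the conditional case needs neither the Carath\'eodory reduction nor the shifting construction used there. No result of \cite{hat} is assumed below.

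{\bf Notation:} Entropies are in bits, and $h_2$ is the binary entropy function. We write $a\vee b=\max\{a,b\}$ and $a^+=a\vee0$. An integer $m$ is a \emph{median} of $X$ if $\pp(X<m)\leq\frac12$ and $\pp(X>m)\leq\frac12$. Besides the chain rule and data processing, we use Fano's inequality \cite{cover} in the form $H(B|C)\leq h_2(\pp(B\neq C))$ for $\{0,1\}$-valued $B,C$. Numbered statements of \cite{hat} refer to its arXiv version.

\section{Results}\label{results}
We begin with the main theorem of \cite{hat}, with a slightly larger limit.

\begin{thm}\label{thm_iid}
There is a continuous, strictly increasing function $g:[0,\infty)\to[0,\infty)$, with $g(0)=0$ and $\lim_{c\to\infty}g(c)=1-h_2(\frac14)$, such that any two i.i.d.\ $\mZ$-valued random variables $X,X'$ of finite entropy satisfy
$$H(X+X')-H(X)\geq g(H(X)).$$
\end{thm}

\begin{remark}
The function is explicit. Put
\begin{align*}
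\varphi(x)=1-h_2\Big(\frac{1+x^2}{4}\Big),\qquad x\in[0,1].
\end{align*}
Then $g(c)=\varphi(\xi)$, where $\xi$ is the unique point of $(0,1]$ with
\begin{align}\label{xi}
c\,\xi-h_2(\xi)=\varphi(\xi).
\end{align}
\end{remark}

\begin{remark}\label{rem_compare}
We have $1-h_2(\frac14)\approx0.189>\frac18\log_2(e)$, so multiplying $g$ by a constant less than $1$ gives \cite[Theorem 1]{hat} exactly as stated there. Moreover, $g$ is at least the explicit function of \cite{hat} at every point; see Appendix \ref{app_compare}.
\end{remark}

The same function works when the two distributions differ.

\begin{thm}\label{thm_niid}
Let $X,X'$ be independent $\mZ$-valued random variables with finite entropies $c=H(X)$ and $d=H(X')$. Then
$$H(X+X')-\frac{c+d}{2}\geq g\Big(\frac{c+d}{2}\Big).$$
\end{thm}

It also works, without loss, under conditioning.

\begin{thm}\label{thm_cond}
Let $(X,Y)$ and $(X',Y')$ be independent pairs of $\mZ$-valued random variables, with $c=H(X|Y)$ and $d=H(X'|Y')$ finite. Then
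$$H(X+X'|Y,Y')-\frac{c+d}{2}\geq g\Big(\frac{c+d}{2}\Big).$$
\end{thm}

\begin{remark}\label{rem_conj}
These two theorems imply Theorems 2 and 3 of \cite{hat}. Theorem \ref{thm_cond} also gives the conclusion of \cite[Theorem 4]{hat}, which is derived there from a closure convexity conjecture. The functions involved are compared in Appendix \ref{app_compare}.
\end{remark}

\section{Proof techniques}
Throughout, $S=X+X'$. For independent summands, $H(S|X)=H(X')$, and so
\begin{align}\label{info}
H(S)-H(X')=I(X;S).
\end{align}
We bound the right side from below by making guesses from $S$.

\subsection{EPI for i.i.d.\ random variables}
If $X'$ often takes the value $m'$, then $S-m'$ is a good guess for $X$. This gives the bound behind Lemmas 1 and 6 of \cite{hat}.

\begin{lemma}\label{lem_atom}
Let $X,X'$ be independent $\mZ$-valued random variables of finite entropy, let $m'\in\mZ$, and let $x'=\pp(X'=m')$. Then
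$$H(S)-H(X')\geq x'H(X)-h_2(x').$$
\end{lemma}
\begin{proof}
See Appendix \ref{app_iid}.
\end{proof}

The second guess concerns a single bit. If both summands lie on the same side of a median $m$, the position of $S$ relative to $2m$ reveals that side. If they lie on opposite sides, any guess is right for exactly one of them. Apart from ties, the error probability is therefore $\frac14$.

\begin{lemma}\label{lem_median}
Let $X,X'$ be i.i.d.\ $\mZ$-valued random variables of finite entropy, let $m$ be a median of $X$, and let $x=\pp(X=m)$. Then
$$H(S)-H(X)\geq\varphi(x).$$
\end{lemma}
\begin{proof}
See Appendix \ref{app_iid}.
\end{proof}

It remains to eliminate $x$, which we do at the point where the two bounds cross.

\begin{proof}[{\bf Proof of Theorem \ref{thm_iid}}]
The function $\varphi$ decreases strictly from $\varphi(0)=1-h_2(\frac14)$ to $\varphi(1)=0$, and $h_2(t)/t$ is decreasing by concavity. Hence $t\mapsto(h_2(t)+\varphi(t))/t$ is a continuous decreasing bijection from $(0,1]$ onto $[0,\infty)$. Its inverse is the solution $\xi$ of \eqref{xi}, which thus decreases continuously from $1$ towards $0$ as $c$ grows. So $g(c)=\varphi(\xi)$ has the stated properties.

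If $x\leq\xi$, then $\varphi(x)\geq\varphi(\xi)$. If $x>\xi$, then
$$cx-h_2(x)\geq x\Big(c-\frac{h_2(\xi)}{\xi}\Big)=\frac{x}{\xi}\,\varphi(\xi)\geq\varphi(\xi).$$
Consequently, for all $c\geq0$ and $x\in[0,1]$,
\begin{align}\label{cross}
(cx-h_2(x))\vee\varphi(x)\geq g(c).
\end{align}
Now take $c=H(X)$ and $x=\pp(X=m)$ for a median $m$. By Lemmas \ref{lem_atom} and \ref{lem_median}, $H(S)-H(X)$ is at least the left side of \eqref{cross}.
\end{proof}

\subsection{EPI for non-i.i.d.\ random variables}
Without symmetry, we still control the average of the error probabilities for the two summands.

\begin{lemma}\label{lem_median_niid}
Let $X,X'$ be independent $\mZ$-valued random variables of finite entropy, with medians $m,m'$. Let $x=\pp(X=m)$ and $x'=\pp(X'=m')$. Then
$$H(S)-\frac{H(X)+H(X')}{2}\geq1-h_2\Big(\frac{1+xx'}{4}\Big).$$
\end{lemma}
\begin{proof}
See Appendix \ref{app_niid}.
\end{proof}

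The next lemma reduces the two parameters $x,x'$ to one.

\begin{lemma}\label{lem_combine}
Let $c,d\geq0$, $u=\frac{c+d}{2}$ and $x,x'\in[0,1]$. If a real number $s$ satisfies
\begin{align}
s-d&\geq x'c-h_2(x'),\label{b1}\\
s-c&\geq xd-h_2(x),\label{b2}\\
s-u&\geq1-h_2\Big(\frac{1+xx'}{4}\Big),\label{b3}
\end{align}
then $s-u\geq g(u)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_niid}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm_niid}}]
Take $s=H(S)$, and take $x,x'$ as in Lemma \ref{lem_median_niid}, which gives \eqref{b3}. Lemma \ref{lem_atom}, applied in both orders, gives \eqref{b1} and \eqref{b2}. Lemma \ref{lem_combine} concludes.
\end{proof}

\subsection{Conditional EPI}
The hypotheses of Lemma \ref{lem_combine} are preserved by averaging over independent side information.

\begin{proof}[{\bf Proof of Theorem \ref{thm_cond}}]
Let $c_i$ be the entropy of $X$ given $Y=i$, and let $x_i$ be the mass of a median of this conditional distribution. Define $d_j,x'_j$ likewise for $X'$ given $Y'=j$, and let $s_{ij}=H(S|Y=i,Y'=j)$. Given $Y=i$ and $Y'=j$, the summands are independent. As in the previous proof, $(s_{ij},c_i,d_j,x_i,x'_j)$ therefore satisfies \eqref{b1}--\eqref{b3}.

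Average these inequalities with weights $\pp(Y=i)\pp(Y'=j)$, and let $x,x'$ be the averages of $x_i,x'_j$. The products $x'_jc_i$, $x_id_j$ and $x_ix'_j$ average to $x'c$, $xd$ and $xx'$. Since $h_2$ is concave, \eqref{b1}--\eqref{b3} hold with $s=H(S|Y,Y')$, and Lemma \ref{lem_combine} applies.
\end{proof}

\section{Open problems}
\subsection{The optimal function}
The function $g$ is not the best possible. The optimal limit at infinity is $\frac12$ \cite{tao,wang}, which the one-bit guess of Lemma \ref{lem_median} does not reach. It would be interesting to determine, for each $c$, the infimum of $H(X+X')-H(X)$ over i.i.d.\ $\mZ$-valued summands of entropy $c$.

\subsection{Closure convexity}
The conjecture in \cite{hat} asserts that the triples $(H(X+X'),H(X),H(X'))$, for independent $\mZ$-valued $X,X'$, form a set with convex closure. Theorem \ref{thm_cond} bypasses this question and does not decide it.

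\appendices
\section{EPI for i.i.d.\ random variables}\label{app_iid}

\begin{proof}[{\bf Proof of Lemma \ref{lem_atom}}]
Let $E$ be the indicator of $\{X'\neq m'\}$, which is independent of $X$. When $E=0$, we have $X=S-m'$. Hence
\begin{align*}
H(X|S)&\leq H(E)+H(X|S,E)\\
&\leq h_2(x')+(1-x')H(X).
\end{align*}
Subtract this from $H(X)$ and use \eqref{info}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem_median}}]
The numbers
$$a=\tfrac12-\pp(X>m),\qquad b=\tfrac12-\pp(X<m)$$
are nonnegative and sum to $x$. Negating $X,X'$ and $m$ exchanges them, so we may assume that $a\leq x/2$.

Set $B=1$ if $X>m$ and $B=0$ if $X<m$. If $X=m$, choose $B$ by an independent coin so that $\pp(X=m,B=1)=a$. Then $B$ is a fair bit. Let $(X',B')$ be an independent copy of $(X,B)$, and let $C$ be the indicator of $\{S>2m\}$.

If $B\neq B'$, which has probability $\frac12$, then $C$ differs from exactly one of $B,B'$. If $B=B'$, then $C$ agrees with both, except on the event $\{X=X'=m,\ B=B'=1\}$, where it differs from both. Therefore
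\begin{align}\label{count}
\pp(C\neq B)+\pp(C\neq B')=\tfrac12+2a^2 .
\end{align}
By symmetry, $\pp(C\neq B)=\frac14+a^2\leq\frac{1+x^2}{4}\leq\frac12$. Since $B-X-S-C$ is a Markov chain, Fano's inequality gives
$$I(X;S)\geq I(B;C)\geq1-h_2\big(\pp(C\neq B)\big)\geq\varphi(x),$$
and \eqref{info} finishes the proof.
\end{proof}

\section{EPI for non-i.i.d.\ random variables}\label{app_niid}

\begin{proof}[{\bf Proof of Lemma \ref{lem_median_niid}}]
Define $a,b$ from $(X,m)$ as above, and $a',b'$ from $(X',m')$. Since $(ab)(a'b')\leq(xx'/4)^2$, one of $aa'$ and $bb'$ is at most $xx'/4$. After negating both summands if necessary, we have $aa'\leq xx'/4$.

Construct the fair bits $B,B'$ as above, with independent coins, and let $C$ be the indicator of $\{S>m+m'\}$. The count leading to \eqref{count} now shows that $\epsilon=\pp(C\neq B)$ and $\epsilon'=\pp(C\neq B')$ satisfy
$$\frac{\epsilon+\epsilon'}{2}=\frac14+aa'\leq\frac{1+xx'}{4}\leq\frac12 .$$
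By data processing, Fano's inequality and concavity,
\begin{align*}
\frac{I(X;S)+I(X';S)}{2}&\geq1-\frac{h_2(\epsilon)+h_2(\epsilon')}{2}\\
&\geq1-h_2\Big(\frac{1+xx'}{4}\Big).
\end{align*}
By \eqref{info}, the left side equals $H(S)-\frac12(H(X)+H(X'))$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem_combine}}]
By symmetry, assume that $\delta=\frac{c-d}{2}\geq0$. Then \eqref{b1} and \eqref{b2} read
\begin{align*}
s-u&\geq ux'-h_2(x')-(1-x')\delta,\\
s-u&\geq ux-h_2(x)+(1-x)\delta .
\end{align*}
If $x\geq x'$, put $z=x$ and use the second line. If $x<x'$, put $z=\frac{x+x'}{2}$, average the two lines, and use the concavity of $h_2$. In both cases $s-u\geq uz-h_2(z)$. Also $z^2\geq xx'$, so \eqref{b3} gives $s-u\geq\varphi(z)$. Now apply \eqref{cross}.
\end{proof}

\section{Comparison with the earlier bounds}\label{app_compare}
This appendix justifies the comparisons in Remarks \ref{rem_compare} and \ref{rem_conj}; the theorems do not depend on it. Put
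$$r(x)=(1-x)\vee(4x-2)^+,\qquad \psi(x)=\frac{(1-x)^2r(x)^2}{8\ln(2)}.$$
On $[0,1]$ we have $r(x)\leq1+x$. The binary Pinsker inequality $1-h_2(t)\geq\frac{2}{\ln(2)}(\frac12-t)^2$ then gives
$$\psi(x)\leq\frac{(1-x^2)^2}{8\ln(2)}\leq\varphi(x).$$
The function in \cite[Theorem 1]{hat} is
$$g_1(c)=\min_{x\in[0,1]}\{(cx-h_2(x))\vee\psi(x)\}.$$
Taking $x=\xi$ from \eqref{xi} shows that $g_1(c)\leq\varphi(\xi)=g(c)$.

The function in \cite[Theorems 2 and 4]{hat} is
\begin{align*}
g_2(c,d)=\tfrac12\min_{x,y\in[0,1]}\{&(dx-h_2(x)+cy-h_2(y))\\
&\vee\, l(x,y)\},
\end{align*}
where $l(x,y)$ is the minimum of
$$\frac{(1-x)^2\alpha^2+(1-y)^2\beta^2}{8\ln(2)}$$
over $\alpha\geq(4y-2)^+$ and $\beta\geq(4x-2)^+$ with $\alpha+\beta\geq2-x-y$. Let $\xi$ solve \eqref{xi} with $\frac{c+d}{2}$ in place of $c$, and take $x=y=\xi$ and $\alpha=\beta=r(\xi)$. The first term in braces equals $2\varphi(\xi)$, and the second is at most $2\psi(\xi)\leq2\varphi(\xi)$. Hence $g_2(c,d)\leq g(\frac{c+d}{2})$.

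Finally, the function in \cite[Theorem 3]{hat} is a minimum over $\delta\in[0,\frac12]$ of $(g_2(c,c)-h_2(\delta))\vee\delta^2g_2(c,c)$. It is therefore at most $g_2(c,c)\leq g(c)$.

\end{document}
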